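# A Short Proof of the Maiorov–Ratsaby Theorem on Approximation by Sets of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width $\rho_n(F,L_q)$ measures how well a function class $F$ can be approximated by a set of pseudo-dimension $n$. The theorem of Maiorov and Ratsaby states that $\rho_n(W_p^{r,d},L_q)$ has order $n^{-r/d}$ for a Sobolev class $W_p^{r,d}$ whenever $1\le p,q\le\infty$ and $r/d>(1/p-1/q)_+$. We give a short proof for this whole range. The lower bound is an average over signs and grid shifts, with no packing numbers or binomial estimates. The upper bound rests on an ordering of the cube in which all dyadic subcubes are intervals, so that the pigeonhole principle replaces the counting of partitions and sign vectors. For integer $r$, nothing is assumed beyond Taylor's formula, the density of smooth functions, and standard integral inequalities.

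## 1. Introduction

Vapnik and Chervonenkis [19] measured the richness of a family of sets by the sign vectors it produces on finite samples. Pollard [12] carried this idea over to real-valued functions. Put $E_m=\{-1,+1\}^m$, and let $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise.

**Definition 1** (VC Dimension). A set $S\subset E_m$ *shatters* a set of coordinates if every choice of signs on those coordinates extends to a member of $S$. We write $\mathrm{VC}(S)\le n$ if no $n+1$ coordinates are shattered.

**Definition 2** (Pseudo-Dimension). For a set $\mathcal H$ of real functions, $\dim_p(\mathcal H)$ is the supremum of all $m$ for which some points $x_1,\dots,x_m$ and some $v\in\mathbf R^m$ satisfy
$$\{(\operatorname{sgn}(h(x_i)+v_i))_{i=1}^m:h\in\mathcal H\}=E_m .$$

**Example.** Step functions on $\mathbf R$ with $N$ freely placed pieces have pseudo-dimension less than $2N$. Indeed, group $2N$ points into $N$ consecutive pairs. Given $v$, prescribe on each pair a pattern of signs that no constant function produces. Every such step function is constant on one of the pairs, so it misses the prescribed signs. Our upper bound uses this argument in $d$ variables. ■

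Let $X=[0,1)^d$ and $L_q=L_q(X)$. Ratsaby and Maiorov [13] introduced the width
$$\rho_n(F,L_q)=\inf_{\dim_p(\mathcal H)\le n}\ \sup_{f\in F}\ \inf_{h\in\mathcal H}\|f-h\|_{L_q},$$
where $\mathcal H$ consists of everywhere defined functions in $L_q$. The closed cube gives the same width, as one sees by restriction and by extension by zero. For an integer $r\ge1$ the Sobolev class is
$$W_p^{r,d}=\{f:\|D^kf\|_{L_p}\le1\text{ for all }|k|\le r\}.$$
For other $r>0$ we use the Sobolev–Slobodeckij class, as in [2]. It is defined in Section 3.3.

Maiorov and Ratsaby [10] found the order of $\rho_n(W_p^{r,d},L_q)$. Their lower bound combines a large separated subset of $E_m$, truncation of the approximants, and Haussler's packing theorem [9]. Packing theorems also underlie the extensions in [1] and [18]. The simplest earlier proof known to us is Siegel's [17, Theorem 5], which is stated for translation invariant classes. He applies the Sauer–Shelah lemma [15], [16] on shifted grids, estimates binomial sums to count the sign vectors that are nearly matched, and selects one that is nearly matched for few shifts.

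The upper bound in [10] starts from the adaptive approximation theorem of Birman and Solomjak [2]. It counts the partitions their algorithm can produce, and then counts the sign vectors on each partition. Alternatively, since $\dim_p(\mathcal H)\le\log_2|\mathcal H|$, one may quote the entropy estimate of [2]; see Dinh Dung [5] for this connection. The work then lies in the entropy estimate, which requires both counting and quantization of coefficients.

## 2. Main Results

Throughout, $n$ and $d$ are positive integers, and $c,c_1,c_2,\dots$ are positive constants depending only on $r,d,p,q$. We prove the two theorems of [10].

**Theorem 1** (Lower Bound). *If $r>0$ and $1\le p,q\le\infty$, then*
$$\rho_n(W_p^{r,d},L_q)\ge c_1n^{-r/d}.$$

**Theorem 2** (Upper Bound). *If $1\le p,q\le\infty$ and $r/d>(1/p-1/q)_+$, then*
$$\rho_n(W_p^{r,d},L_q)\le c_2n^{-r/d}.$$

The proof of Theorem 1 is a shortening of Siegel's, and the shifted grids are his idea. We bound the *mean* number of wrong signs on a grid. This bound can be integrated directly over the shifts, which removes the binomial estimates, the exceptional shifts, and the selection of a sign vector.

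The main new step is Lemma 3, in the proof of Theorem 2. It bounds the pseudo-dimension of all dyadic piecewise polynomials with $N$ terms by the argument of the Example. No enumeration of partitions, Sauer–Shelah lemma, or quantization is needed there. The approximation estimate is also proved in full, directly in $L_q$. (The argument printed in [10] passes through $L_\infty$, so it needs modification when the class contains unbounded functions.)

## 3. Proofs

In Sections 3.1 and 3.2, $r$ is an integer. Section 3.3 supplies the two changes needed for other $r$.

### 3.1. *Proof of Theorem* 1

Let $\delta(a,b)$ be the number of coordinates in which $a,b\in E_m$ differ, and let $\delta(a,S)=\min_{b\in S}\delta(a,b)$. Write $\mathbf E$ for the average over $a\in E_m$. Distances from the cube to sets of small VC dimension were studied in [14]. The form we need follows from the classical Sauer–Shelah induction and an exponential moment.

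**Lemma 1.** *If $S\subset E_m$ is nonempty and $\mathrm{VC}(S)\le n$, then $\mathbf E\,\delta(a,S)\ge m/6-n$.*

**Proof.** We first show, by induction on $m$ and for all $n\ge0$, that $\mathrm{VC}(S)\le n$ implies
$$|S|\le4^n(5/4)^m.\tag{1}$$
If $m=0$ or $n=0$, then $|S|\le1$. Otherwise let $S'\subset E_{m-1}$ consist of the vectors with at least one extension in $S$, and $S''$ of those with two. Then $\mathrm{VC}(S')\le n$. Also $\mathrm{VC}(S'')\le n-1$, because any set shattered by $S''$, together with the last coordinate, is shattered by $S$. Hence $|S|=|S'|+|S''|\le(4^n+4^{n-1})(5/4)^{m-1}$, which is (1).

For fixed $b$, independence of the coordinates gives $\mathbf E\,4^{-\delta(a,b)}=(5/8)^m$. By convexity, (1), and $(25/32)^3<1/2$,
$$4^{-\mathbf E\delta(a,S)}\le\mathbf E\,4^{-\delta(a,S)}\le\sum_{b\in S}\mathbf E\,4^{-\delta(a,b)}\le4^n(25/32)^m\le4^{\,n-m/6}.\qquad\blacksquare$$

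Now let $\dim_p(\mathcal H)\le n$. Put $M=\lceil(12n)^{1/d}\rceil$ and $m=M^d$, and list the points of $\{0,\dots,M-1\}^d$ as $z_1,\dots,z_m$. Each point of $X$ is uniquely of the form $x_i(y)=(z_i+y)/M$ with $y\in X$.

Fix a nonzero smooth function $\varphi\ge0$, compactly supported in $(0,1)^d$, with $|D^k\varphi|\le1$ for $|k|\le r$. For $a\in E_m$ define
$$f_a(x_i(y))=M^{-r}a_i\varphi(y).$$
Then $f_a$ is smooth and $|D^kf_a|\le M^{|k|-r}\le1$ for $|k|\le r$, so $f_a\in W_p^{r,d}$.

Choose any $h_a\in\mathcal H$ for each $a$, and let $b(a,y)=(\operatorname{sgn}h_a(x_i(y)))_{i=1}^m$. Wherever $b(a,y)$ differs from $a$, the error at $x_i(y)$ is at least $M^{-r}\varphi(y)$. Therefore
$$\|f_a-h_a\|_{L_q}\ge\|f_a-h_a\|_{L_1}\ge\frac{M^{-r}}m\int_X\varphi(y)\,\delta(a,b(a,y))\,dy.\tag{2}$$
For each $y$, the set $\{b(a,y):a\in E_m\}$ has VC dimension at most $n$. Lemma 1 gives $\mathbf E\,\delta(a,b(a,y))\ge m/6-n\ge m/12$. Averaging (2) over $a$, we obtain
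$$\mathbf E\,\|f_a-h_a\|_{L_q}\ge\frac{M^{-r}}{12}\int_X\varphi\ge c_1n^{-r/d}.$$
Since the $h_a$ were arbitrary, some $f_a$ is at distance at least $c_1n^{-r/d}$ from $\mathcal H$. ■

### 3.2. *Proof of Theorem* 2

We may assume $p\le q$, since otherwise we can raise $q$ to $p$. Put
$$s=r-d/p+d/q>0.$$
Let $\mathcal P$ be the space of polynomials of total degree less than $r$. Let $\mathcal D_j$, $j\ge0$, be the partition of $X$ into half-open dyadic cubes of side $2^{-j}$. We approximate by the set
$$\mathcal G_N=\Big\{\sum_{\nu=1}^NP_\nu1_{Q_\nu}:\ P_\nu\in\mathcal P,\ Q_\nu\in\bigcup_{j\ge0}\mathcal D_j\Big\}.$$

The first lemma is the Sobolev–Poincaré inequality, summed over one grid. We include its standard proof by averaged Taylor polynomials (compare [7]).

**Lemma 2.** *Let $f\in W_p^{r,d}$ and $e(Q)=\min_{P\in\mathcal P}\|f-P\|_{L_q(Q)}$. Then, for all $j\ge0$,*
$$\Big(\sum_{Q\in\mathcal D_j}e(Q)^p\Big)^{1/p}\le c_32^{-js},\tag{3}$$
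*with a maximum on the left if $p=\infty$.*

**Proof.** Let $u=\sum_{|k|=r}|D^kf|$ on $X$ and $u=0$ elsewhere, and put $\chi_t=t^{-d}1_{[-t,t]^d}$. Let $P$ be the average over $y\in X$ of the Taylor polynomial of $f$ of degree $r-1$ at $y$. The integral form of the remainder gives
$$|f(x)-P(x)|\le r\int_0^1t^{r-1}\int_Xu(x+t(y-x))\,dy\,dt\le r\int_0^1t^{r-1}(u*\chi_t)(x)\,dt.$$
This holds for smooth $f$, and hence almost everywhere in general, by density of smooth functions in the Sobolev space $W_1^r(X)$. Young's inequality gives $\|u*\chi_t\|_{L_q}\le2^dt^{s-r}\|u\|_{L_p}$, so $e(X)\le2^d(r/s)\|u\|_{L_p}$. By rescaling,
$$e(Q)\le2^d(r/s)\,2^{-js}\|u\|_{L_p(Q)},\qquad Q\in\mathcal D_j .$$
Taking the $l_p$-norm over $Q$ proves (3). ■

The next lemma combines two known devices. One is the ordering by interleaved digits [11]; representing nested sets as intervals is also familiar in model theory [8]. The other is the usual dimension argument for vector spaces of functions [6].

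**Lemma 3.** *With $K=\dim\mathcal P+1$, we have $\dim_p(\mathcal G_N)<(2N+1)K$.*

**Proof.** Assign to $x\in X$ the word consisting of the first binary digits of its $d$ coordinates, then their second digits, and so on, using terminating expansions for dyadic rationals. Order $X$ lexicographically by these words. A dyadic cube is the set of points with a given prefix, so it is an interval in this order.

Take $(2N+1)K$ points $x_i$ and numbers $v_i$. Sort the points and divide them into $2N+1$ blocks of $K$ consecutive points. Since $K>\dim\mathcal P$, for each block $B$ there are numbers $\lambda_i$, $i\in B$, not all zero, with $\sum_{i\in B}\lambda_iP(x_i)=0$ for all $P\in\mathcal P$. Reversing their signs if necessary, we have
$$\sum_{i\in B}\lambda_i\,(P(x_i)+v_i)=\sum_{i\in B}\lambda_iv_i\le0\qquad\text{for all }P\in\mathcal P.\tag{4}$$
As $1\in\mathcal P$, the $\lambda_i$ in each block sum to zero, so one of them is positive.

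Suppose that $g=\sum_\nu P_\nu1_{Q_\nu}\in\mathcal G_N$ satisfies $\operatorname{sgn}(g(x_i)+v_i)=\operatorname{sgn}\lambda_i$ for all $i$. Say that a cube *cuts* a block if it contains some but not all of its points. Being an interval, each $Q_\nu$ cuts at most two blocks. Hence some block $B$ is cut by none of them, and on $B$ the function $g$ agrees with a single $P\in\mathcal P$. For this $P$, all terms on the left of (4) are nonnegative and one is positive, a contradiction. Thus the sign vector $(\operatorname{sgn}\lambda_i)$ is never attained. ■

It remains to approximate $f\in W_p^{r,d}$ from $\mathcal G_N$. We use the dyadic subdivision of Birman and Solomjak [2] in its threshold form (see [4]). Fix an integer $J\ge0$, and call a dyadic cube $Q$ *bad* if
$$e(Q)>\varepsilon:=c_32^{-J(s+d/p)}=c_32^{-J(r+d/q)}.$$
The levels $j<J$ contain fewer than $2^{Jd}$ cubes in total. By (3), a level $j\ge J$ contains at most $2^{Jd}2^{-(j-J)sp}$ bad cubes, and none if $p=\infty$. Summing the geometric series, we find at most $c\,2^{Jd}$ bad cubes.

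Start from the partition $\{X\}$ and, while it has a bad cube, replace that cube by its $2^d$ children. Each bad cube is split at most once. We therefore end with a partition into at most $N=c_42^{Jd}$ cubes, none of them bad, where $c_4$ may be taken to be an integer. Choosing the best polynomial on each cube gives $g\in\mathcal G_N$ with
$$\|f-g\|_{L_q}\le N^{1/q}\varepsilon\le c_3c_42^{-Jr}.\tag{5}$$

By Lemma 3, $\dim_p(\mathcal G_N)\le c_52^{Jd}$ with $c_5=3Kc_4$. If $n\ge c_5$, take the largest $J$ with $c_52^{Jd}\le n$. Then $2^{-J}<2(c_5/n)^{1/d}$, and (5) is the required estimate.

If $n<c_5$, take $\mathcal H=\{0\}$. This suffices because $W_p^{r,d}$ is bounded in $L_q$: by (3) with $j=0$, each $f$ is within $c_3$ of a polynomial with $L_1$-norm at most $1+c_3$, and all norms on $\mathcal P$ are equivalent. ■

### 3.3. *Nonintegral Smoothness*

Let $r=l+\sigma$, where $l\ge0$ is an integer and $0<\sigma<1$. Put
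$$[w]_Q=\Big(\int_Q\int_Q\frac{|w(x)-w(y)|^p}{|x-y|^{d+\sigma p}}\,dx\,dy\Big)^{1/p},$$
understood as the Hölder seminorm of order $\sigma$ when $p=\infty$. The class $W_p^{r,d}$ is defined by $\|D^kf\|_{L_p}\le1$ for $|k|\le l$ and $[D^kf]_X\le1$ for $|k|=l$. Integrality of $r$ was used above in only two places.

*The inclusion $f_a\in W_p^{r,d}$.* For $|k|=l$, the function $w=D^kf_a$ satisfies
$$|w(x)-w(y)|\le cM^{-\sigma}\min(1,M|x-y|).$$
This gives $[w]_X\le c$ if $p=\infty$. If $p<\infty$, the substitution $z=M(x-y)$ gives
$$[w]_X^p\le c^p\int_{\mathbf R^d}\min(1,|z|)^p\,|z|^{-d-\sigma p}\,dz<\infty.$$
These bounds do not depend on $M$ or $a$, so it suffices to multiply $\varphi$ by a small constant.

*Inequality* (3). Here we quote the Sobolev embedding theorem: if $p\le q$ and $s>0$, then $W_p^{r,d}$ is bounded in $L_q$. Choose $P\in\mathcal P$ so that $D^k(f-P)$ has mean zero on $X$ for all $|k|\le l$. The $L_p$-norms of these derivatives are at most $c\sum_{|k|=l}[D^kf]_X$, by Jensen's inequality for order $l$ and then by Poincaré's inequality for the lower orders. Applying the embedding to $f-P$ and rescaling, we get
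$$e(Q)\le c\,2^{-js}\sum_{|k|=l}[D^kf]_Q,\qquad Q\in\mathcal D_j.$$
The sets $Q\times Q$ are disjoint, so (3) follows. Both theorems thus hold for all $r>0$. ■

**Remark.** Lemma 3 allows cubes that overlap and are arbitrarily small, so it also applies at the limiting exponent. Let $d\ge2$, let $r\ge1$ be an integer, and let $r/d=1/p-1/q$ with $1\le p<q<\infty$. Brudnyi [3, Theorem 1.2] shows that every $f\in W_p^{r,d}$ is then within $cN^{-r/d}$ of $\mathcal G_N$ in $L_q$. His theorem and Lemma 3 extend Theorem 2 to this case, where the embedding is not compact and an entropy argument is unavailable. The proofs above do not use [3].
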